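\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PD}{\mathcal{S}^+}
\newcommand{\NR}{\mathcal{W}}
\newcommand{\CL}{\mathcal{A}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Near equality between two general ridge estimators and the largest discrepancy between their residual sums of squares}}
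\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukasa and Tsukuda gave two matrix equations that decide whether a general ridge estimator ignoring the error covariance equals one that uses it.
We study what remains of this theory when the estimators are only nearly equal.
The penalty matrices are positive definite, and efficiency is the worst ratio of maximum risks over all linear functions of the coefficients and all penalty levels.
First, the loss of efficiency is exactly the squared smallest relative residual of the two equations.
Second, take a common penalty matrix, and suppose that the efficiency is at least $\cos^2\theta$ and that the two least squares residual sums of squares are identical.
Then the largest possible ratio between the two ridge residual sums of squares is $\min\{k,1+\log_4\kappa\}^{2\theta/\pi}/\cos^2\theta$, up to a factor that is bounded by an absolute constant and tends to one as $\theta\to0$.
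Here $k$ is the number of regressors and $\kappa$ bounds the condition number of the design relative to the penalty.
Thus the efficiency can tend to one while this ratio diverges, although efficiency one forces the ratio to be one.
Third, in the same setting with normal errors and no bound on $\kappa$, the worst-case variance of the unweighted residual sum of squares changes its order at efficiency $1/2$.
\\
\\
\textbf{Keywords}: Efficiency, General linear model, Numerical range, Residual sum of squares, Ridge estimator\\
\textbf{Mathematics Subject Classification}: 62J05, 62J07, 15A60
\end{abstract}

\section{Introduction}\label{sec:1}
We write $\MM(m_1,m_2)$ for the real $m_1\times m_2$ matrices, $\PD(m)$ for the real symmetric positive definite matrices of order $m$, and $\preceq$ for the L\"owner order.
The identity matrix is $I_m$, or $I$ when its order is clear.
A matrix $M$ has transpose $M^\top$, conjugate transpose $M^*$, and singular values $s_1(M)\ge s_2(M)\ge\cdots$.
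Its operator, Frobenius and trace norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$, and vectors carry the Euclidean norm.
For square $M$, put $\re M=(M+M^*)/2$ and $\im M=(M-M^*)/(2\ii)$.

Our setting is the general linear model
\[
y=X\beta+\varepsilon,\quad \E[\varepsilon]=0,\quad \Cov(\varepsilon)=\sigma^2\Omega,
\]
in which $X\in\MM(n,k)$ has rank $k<n$, $\sigma^2>0$ and $\Omega\in\PD(n)$.
The columns of $Z\in\MM(n,n-k)$ form a basis of the null space of $X^\top$.
For $\Phi\in\{I_n,\Omega\}$ and $K\in\PD(k)\cup\{0\}$, the general ridge estimator \citep{HK70,R76} and its residual sum of squares are
\[
\hb(\Phi,K)=(X^\top\Phi^{-1}X+K)^{-1}X^\top\Phi^{-1}y,\quad
RSS(\Phi,K)=\bigl\|\Phi^{-1/2}\bigl(y-X\hb(\Phi,K)\bigr)\bigr\|^2 .
\]
It is known when these statistics are the same for the two choices of $\Phi$.
This paper asks how far that knowledge extends to near equality.

The least squares case $K=0$ is classical.
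\citet{R67} and \citet{K68} characterized the identity $\hb(\Omega,0)=\hb(I_n,0)$, which amounts to $X^\top\Omega Z=0$.
The efficiency lost when it fails was bounded by \citet{W55} and \citet{BW75}, among others.
\citet{K80} characterized the identity
\begin{equation}\label{Kar}
RSS(\Omega,0)=RSS(I_n,0)\quad\mbox{for all}\ \ y\in\mathbb{R}^n .
\end{equation}
In the form given by \citet[Proposition~2.2]{MT25}, \eqref{Kar} holds if and only if $Z^\top\Omega Z=Z^\top Z$.

For ridge estimators, \citet{TK20} found the covariance structure under which $\hb(\Omega,K_1)=\hb(I_n,K_2)$ for all $y$.
\citet[Theorem~3.1]{MT25} showed that this identity is equivalent to
\begin{equation}\label{MT}
X=\Omega XG,\quad K_1=K_2G\quad\mbox{for some}\ \ G\in\MM(k,k),
\end{equation}
and they also characterized the equality of the two residual sums of squares.
When $K_1=K_2\in\PD(k)$, the matrix $G$ can be eliminated, and \eqref{MT} becomes
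\begin{equation}\label{MT2}
X=\Omega X
\end{equation}
(their Corollary~3.2).
Conditions \eqref{Kar} and \eqref{MT2} together leave only $\Omega=I_n$, so they make the residual sums of squares agree for every penalty; compare \citet[Corollary~5]{TK20}.
More recently, \citet{M25} treated Bayes linear estimators, and \citet{M26} obtained a commutativity criterion and conditions for spatial error models.
Away from exact equality, \citet{TK20} expanded the difference between the estimators for small penalties, and \citet{M25} defined an efficiency by traces of Bayes risk matrices.
We know of no earlier quantitative version of \eqref{MT} or \eqref{MT2}.

Condition \eqref{MT} is unchanged when both penalties are multiplied by $\lambda>0$, so it concerns the whole ridge path.
We measure near equality along that path.
For $K_1,K_2\in\PD(k)$, define
\begin{equation}\label{eff}
\eff(\Omega,K_1,K_2)=\inf_{\lambda>0}\ \inf_{c\in\mathbb{R}^k\setminus\{0\}}
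\frac{\sup_{\beta}\E\bigl[\{c^\top\hb(\Omega,\lambda K_1)-c^\top\beta\}^2\bigr]}
{\sup_{\beta}\E\bigl[\{c^\top\hb(I_n,\lambda K_2)-c^\top\beta\}^2\bigr]},
\end{equation}
where both suprema run over the ellipsoid $\lambda\beta^\top K_1\beta\le\sigma^2$.
This is the ellipsoid on which $\hb(\Omega,\lambda K_1)$ is the minimax linear (Kuks--Olman) estimator.
In Section~\ref{sec:3}, we prove that $(1-\eff)^{1/2}$ equals the smallest relative residual that a single matrix $G$ can leave in the two equations \eqref{MT}.
So \eqref{MT} extends to near equality with no loss in any dimension.

Its consequences behave differently.
For $K\in\PD(k)$, let
\[
\tau(\Omega,K)=\sup_{\lambda>0}\ \sup_{y\ne0}\ \max\left\{\frac{RSS(\Omega,\lambda K)}{RSS(I_n,\lambda K)},\ \frac{RSS(I_n,\lambda K)}{RSS(\Omega,\lambda K)}\right\},
\]
and let $\kappa(X,K)$ be the ratio of the largest to the smallest eigenvalue of $K^{-1}X^\top X$.
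Given $\theta\in(0,\pi/2)$ and $\kappa\in[1,\infty]$, we always write
\[
\rho=\sin\theta,\quad \alpha=\frac{2\theta}{\pi},\quad \nu=\min\{k,\ 1+\log_4\kappa\}.
\]
In Section~\ref{sec:4}, we consider all models with \eqref{Kar}, $\eff(\Omega,K,K)\ge\cos^2\theta$ and $\kappa(X,K)\le\kappa$, and show that the supremum of $\tau$ is $\nu^\alpha/\cos^2\theta$ up to absolute constants.
For normal errors and $\kappa=\infty$, we also find the order of the worst-case variance of $RSS(I_n,\lambda K)$.
The lower bounds come from an explicit ordinary ridge model in Section~\ref{sec:5}.
That model also shows that \eqref{MT2} can fail by an arbitrarily large amount at efficiencies arbitrarily close to one.

Our tools come from operator theory and are credited in Section~\ref{sec:2}.
The example adapts the power weights of \citet{B48} and \citet{HS60}.
For earlier constructions of polynomial growth in the dimension, in the setting of the Kreiss matrix theorem, see \citet{MS65}, \citet{STW03} and \citet{N13}.

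\section{Preliminaries}\label{sec:2}
This section collects three lemmas.
The first expresses $\tau$ through $\Omega$.
The formula for the residual vector in its proof is also used by \citet{M25}.

\begin{lem}\label{lemRSS}
Let $K\in\PD(k)$, $\lambda>0$ and $W=X(\lambda K)^{-1}X^\top$. Then
\begin{equation}\label{RSSform}
RSS(\Phi,\lambda K)=y^\top(\Phi+2W+W\Phi^{-1}W)^{-1}y .
\end{equation}
Moreover, $\tau(\Omega,K)=\max\{\|\Omega\|,\|\Omega^{-1}\|\}$.
\end{lem}

\begin{proof}
The Woodbury identity gives $y-X\hb(\Phi,\lambda K)=\Phi(\Phi+W)^{-1}y$, and \eqref{RSSform} follows.
With $t=\max\{\|\Omega\|,\|\Omega^{-1}\|\}\ge1$, a termwise comparison gives
\[
t^{-1}(I+W)^2\preceq\Omega+2W+W\Omega^{-1}W\preceq t(I+W)^2,
\]
so $\tau\le t$.
As $\lambda\to\infty$, \eqref{RSSform} tends to $y^\top\Phi^{-1}y$, so $\tau\ge t$.
\end{proof}

The second lemma is known from work on the noncommutative Grothendieck inequality \citep{PS02,HM08}; see \citet{E16} for a statement on complex Hilbert spaces.
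We need the real case and include the argument.

\begin{lem}\label{lemdec}
Let $P_1,P_2,Q_1,Q_2\in\PD(k)$ and $E\in\MM(k,k)$ satisfy
\[
|x^\top Ev|\le\|P_1x\|\,\|Q_1v\|+\|P_2x\|\,\|Q_2v\|\quad\mbox{for all}\ \ x,v\in\mathbb{R}^k .
\]
Then $E=P_1C_1Q_1+P_2C_2Q_2$ for some $C_1,C_2\in\MM(k,k)$ with $\|C_1\|,\|C_2\|\le1$.
\end{lem}

\begin{proof}
The matrices of the required form make up a compact convex set with support function $Y\mapsto\|P_1YQ_1\|_*+\|P_2YQ_2\|_*$.
It suffices to show that $\tr(Y^\top E)$ is at most this function.
Let $Y$ have rank $r\ge1$.
For $i=1,2$, the singular value decomposition of $P_iYQ_i$ gives $U_i,V_i\in\MM(k,r)$ with
\[
Y=U_iV_i^\top,\quad \|P_iU_i\|_F\|Q_iV_i\|_F=\|P_iYQ_i\|_* .
\]
These are two rank factorizations of $Y$, so $U_2=U_1M$ and $V_2=V_1(M^\top)^{-1}$ for a nonsingular $M$.
Write $M=O_1DO_2^\top$ with $O_i$ orthogonal and $D=\diag(d_1,\dots,d_r)$ positive, and replace $U_i,V_i$ by $U_iO_i,V_iO_i$.
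Now $U_2=U_1D$ and $V_2=V_1D^{-1}$.
If $x_j$ and $v_j$ are the columns of $U_1$ and $V_1$, then
\begin{align*}
\tr(Y^\top E)=\sum_jx_j^\top Ev_j
&\le\sum_j\|P_1x_j\|\,\|Q_1v_j\|+\sum_j\|P_2d_jx_j\|\,\|Q_2d_j^{-1}v_j\|\\
&\le\|P_1U_1\|_F\|Q_1V_1\|_F+\|P_2U_2\|_F\|Q_2V_2\|_F . \qedhere
\end{align*}
\end{proof}

The third lemma concerns the numerical range $\NR(F)=\{x^*Fx:x\in\mathbb{C}^k,\ \|x\|=1\}$ and the convex sector $\Sigma=\{z\ne0:|\arg z|\le\theta\}$.
Its proof uses standard function theory, together with the principle that one Hermitian part of a triangular matrix controls the other up to a logarithm.
That principle, and the use of determinants to prove it, go back to Matsaev and to \citet{GK70}; see also \citet{K73}.

\begin{lem}\label{lemsec}
Let $K\in\PD(k)$ satisfy $\|K\|\,\|K^{-1}\|\le\kappa$, and let $F\in\MM(k,k)$ and $b>0$ satisfy
\[
\NR(F)\subset\Sigma,\quad \NR(K^{1/2}FK^{-1/2})\subset\{z\in\Sigma:|z|\le b\}.
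\]
(i) Every $z\in\NR(F)$ satisfies $|z|\le b\,(2e\nu/\alpha)^\alpha$.\\
(ii) For $j=1,\dots,k$, we have $s_j(F)\le b\,e^{3\theta}(k/j)^\alpha$.
\end{lem}

\begin{proof}
(i) We first obtain the bound with $1+\log_4\kappa$ in place of $\nu$, for $\kappa<\infty$.
Fix a unit vector $x\in\mathbb{C}^k$ and put $g(z)=x^*K^zFK^{-z}x$.
This is a finite linear combination of functions $e^{uz}$ with real $u$ and $|u|\le d=\log\kappa$.
Its values lie in $\NR(F)$ when $\re z=0$, and in $\NR(K^{1/2}FK^{-1/2})$ when $\re z=1/2$.
Since $g$ is bounded on the strip between these lines, the maximum principle puts its values there in the convex hull of the two sets, and hence in $\Sigma$.

Thus $h=(g/b)^{1/\alpha}$ has nonnegative real part on the strip, and $|h|\le1$ on the right edge.
The bounded harmonic function $\re\{1/(1+h)\}$ is at least $0$ on the left edge and at least $1/2$ on the right edge.
It is therefore at least $s$ on the line $\re z=s\in(0,1/2]$.
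On that line $|h|\le|1+h|\le1/s$, that is, $|g|\le bs^{-\alpha}$.
The function $e^{dz}g(z)$ is bounded on the half-plane $\re z\le s$, so the maximum principle gives $|g(0)|\le be^{ds}s^{-\alpha}$.
Taking $s=\alpha/(d+2)$ yields
\[
|x^*Fx|\le b\{e(d+2)/\alpha\}^\alpha\le b\{2e(1+\log_4\kappa)/\alpha\}^\alpha .
\]

The rest of the proof uses only that $\NR(F)\subset\Sigma$ and that the eigenvalues of $F$ have modulus at most $b$.
After a unitary similarity, we may take $F=(f_{pq})$ to be complex lower triangular.
For a unit vector $x$, now put
\[
g(z)=\sum_{p\ge q}\bar x_pf_{pq}x_qz^{p-q}.
\]
This polynomial has degree at most $k-1$, and $|g(0)|\le b$.
It maps the unit circle into $\NR(F)$, and hence maps the unit disc into $\Sigma$.
The Schwarz lemma for the right half-plane, applied to $(g/b)^{1/\alpha}$, gives
\[
|g(z)|\le b\left(\frac{1+e^{-s}}{1-e^{-s}}\right)^{\alpha}\le b\left(1+\frac2s\right)^\alpha\quad\mbox{for}\ \ |z|=e^{-s},\ s>0 .
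\]
By the maximum principle for $z^{k-1}g(1/z)$, we get $|x^*Fx|=|g(1)|\le be^{(k-1)s}(1+2/s)^\alpha$.
For $s=\alpha/k$ this is at most $b(2ek/\alpha)^\alpha$, because $1+\alpha/(2k)\le e^{1/k}$.

(ii) The principal logarithm $L=(l_{pq})$ of $F$ is lower triangular, with $\re l_{qq}\le\log b$.
Put $H=\re L$ and $J=\im L$.
The matrix $T=e^{\ii\theta}F$ satisfies $\im T\succeq0$ and has no eigenvalue in $(-\infty,0]$.
From $\log T=\int_0^\infty\{(1+t)^{-1}I-(T+tI)^{-1}\}\,dt$ we obtain
\[
J+\theta I=\im\log T=\int_0^\infty(T+tI)^{-1}(\im T)(T^*+tI)^{-1}\,dt\succeq0 .
\]
The same argument for $e^{-\ii\theta}F$ gives $J\preceq\theta I$, so $\|J\|\le\theta$.

Let the columns of $V$ be orthonormal eigenvectors for the $j$ largest eigenvalues of $H$.
Split $P=VV^*$ into its strictly lower triangular, diagonal and strictly upper triangular parts, $P=P_-+P_0+P_+$.
Here $P_0=\diag(w_1,\dots,w_k)$ with $w_q\ge0$ and $\sum_qw_q=j$.
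The matrix $Y=\ii(P_--P_+)$ is Hermitian, and $Y+\ii P$ is lower triangular with diagonal entries $\ii w_q$.
Taking imaginary parts in $\tr\{(Y+\ii P)L\}=\ii\sum_qw_ql_{qq}$ gives
\begin{equation}\label{trPH}
\tr(PH)=\sum_qw_q\re l_{qq}-\tr(YJ)\le j\log b+\theta\|Y\|_* .
\end{equation}

To bound $\|Y\|_*$, take $t>0$ outside the spectrum of $Y$, and let $m(t)$ count the eigenvalues of $Y$ above $t$.
Let $\mu_1,\dots,\mu_j$ be the eigenvalues of the Hermitian matrix $V^*(Y-tI)^{-1}V$.
For $0\le u\le1$,
\[
\det(Y-tI+\ii uP)=\det(Y-tI)\prod_{p=1}^j(1+\ii u\mu_p)\ne0 .
\]
The eigenvalues of $Y-tI+\ii uP$ are thus nonzero, and they lie in the closed upper half-plane.
The sum of their arguments, each taken in $[0,\pi]$, is continuous in $u$ and equals $\pi\{k-m(t)\}$ at $u=0$.
Following it to $u=1$, where the eigenvalues are $-t+\ii w_q$, we find
\[
\pi k-\sum_q\arctan(w_q/t)=\pi\{k-m(t)\}+\sum_p\arctan\mu_p .
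\]
Hence $m(t)\le j/(\pi t)+j/2$.
The same bound holds for $-Y$, because $-Y+\ii P$ is upper triangular with the same diagonal.
So at most $2j/(\pi t)+j$ singular values of $Y$ exceed $t$.
Their number is also at most $k$, and at most $\|Y\|_F^2/t^2\le j/t^2$.
Integrating this number over $t$ gives
\[
\|Y\|_*\le\int_0^{j/k}k\,dt+\int_{j/k}^1\left(\frac{2j}{\pi t}+j\right)dt+\int_1^\infty\frac{j}{t^2}\,dt\le\frac{2j}{\pi}\log\frac kj+3j .
\]
Finally, for every square matrix $L$, the product $\prod_{p\le j}s_p(e^L)$ is at most the exponential of the sum of the $j$ largest eigenvalues of $\re L$ \citep[Section~IX.3]{B97}.
Thus $s_j(F)\le\exp\{\tr(PH)/j\}$, and \eqref{trPH} gives (ii).
\end{proof}

\section{Near equality between two general ridge estimators}\label{sec:3}
Our first main result turns the criterion \eqref{MT} into a formula for the efficiency.
For one value of $\lambda$, finding the best $G$ is a least squares problem.
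The content of the theorem is that one matrix $G$ serves all $\lambda$ at no extra cost.

\begin{thm}\label{thm1}
Let $K_1,K_2\in\PD(k)$ and $A=X^\top\Omega^{-1}X$. Then $\{1-\eff(\Omega,K_1,K_2)\}^{1/2}$ equals
\begin{equation}\label{minG}
\min_{G\in\MM(k,k)}\max\left\{\bigl\|\Omega^{-1/2}(X-\Omega XG)A^{-1/2}\bigr\|,\ \bigl\|K_1^{-1/2}(K_1-K_2G)K_1^{-1/2}\bigr\|\right\}.
\end{equation}
\end{thm}

\begin{proof}
The minimum exists because the objective is continuous and coercive. Call it $r_1$.
Put $S=X^\top X$, $B_1=X^\top\Omega X$ and $B_2=K_2K_1^{-1}K_2$.
Adding the variance to the largest squared bias on the ellipsoid, we see that the numerator and denominator in \eqref{eff} are $\sigma^2c^\top R_1c$ and $\sigma^2c^\top R_2c$, where
\begin{equation}\label{R12}
R_1=(A+\lambda K_1)^{-1},\quad R_2=(S+\lambda K_2)^{-1}(B_1+\lambda B_2)(S+\lambda K_2)^{-1}.
\end{equation}
For $u,v\in\mathbb{R}^k$, define
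\begin{align*}
q_1(u,v)&=\|\Omega^{-1/2}(Xv-\Omega Xu)\|^2=v^\top Av-2u^\top Sv+u^\top B_1u,\\
q_2(u,v)&=\|K_1^{-1/2}(K_1v-K_2u)\|^2=v^\top K_1v-2u^\top K_2v+u^\top B_2u .
\end{align*}
The minimum of $q_1+\lambda q_2$ over $u$ is $v^\top(R_1^{-1}-R_2^{-1})v$.
For $t>0$, the inequalities $R_1\succeq tR_2$ and $R_2^{-1}\succeq tR_1^{-1}$ are equivalent. Therefore
\begin{equation}\label{loss}
1-\eff(\Omega,K_1,K_2)=\sup_{\lambda>0}\ \sup_{v\ne0}\ \min_u\frac{q_1(u,v)+\lambda q_2(u,v)}{v^\top Av+\lambda v^\top K_1v}.
\end{equation}
Denote this number by $r_0^2$, with $r_0\ge0$.
Choosing $u=Gv$ for a minimizer $G$ of \eqref{minG} shows that $r_0\le r_1$.

For the reverse inequality, fix $r>r_0$.
With $G_1=B_1^{-1}S$ and $G_2=K_2^{-1}K_1$, completing the squares gives
\begin{align*}
q_1(u,v)&=\|B_1^{1/2}(u-G_1v)\|^2+v^\top(A-SB_1^{-1}S)v,\\
q_2(u,v)&=\|B_2^{1/2}(u-G_2v)\|^2 .
\end{align*}
Letting $\lambda\to0$ in \eqref{loss} shows that $A-SB_1^{-1}S\preceq r_0^2A$.
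So the matrices
\[
P_1=B_1^{-1/2},\quad P_2=B_2^{-1/2},\quad Q_1=(r^2A-A+SB_1^{-1}S)^{1/2},\quad Q_2=rK_1^{1/2}
\]
are positive definite.
By \eqref{loss}, for each $\lambda>0$ and each $v$ there is a vector $u$ with
\[
\|P_1^{-1}(u-G_1v)\|^2+\lambda\|P_2^{-1}(u-G_2v)\|^2\le\|Q_1v\|^2+\lambda\|Q_2v\|^2 .
\]
Since $(G_2-G_1)v=(u-G_1v)-(u-G_2v)$, the Cauchy--Schwarz inequality yields
\[
|x^\top(G_2-G_1)v|^2\le\bigl(\|P_1x\|^2+\lambda^{-1}\|P_2x\|^2\bigr)\bigl(\|Q_1v\|^2+\lambda\|Q_2v\|^2\bigr)
\]
for all $x$, $v$ and $\lambda$.
The infimum of the right side over $\lambda$ is $(\|P_1x\|\|Q_1v\|+\|P_2x\|\|Q_2v\|)^2$.
Lemma~\ref{lemdec} now gives $G_2-G_1=P_1C_1Q_1+P_2C_2Q_2$ with $\|C_1\|,\|C_2\|\le1$.
Set
\[
G=G_1+P_1C_1Q_1=G_2-P_2C_2Q_2 .
\]
The completed squares show that $q_1(Gv,v)\le r^2v^\top Av$ and $q_2(Gv,v)\le r^2v^\top K_1v$ for all $v$.
Hence $r_1\le r$, and we let $r\downarrow r_0$.
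\end{proof}

\begin{rem}\label{rempoint}
High efficiency makes the estimates close for every $y$.
The matrices $\sigma^2R_1$ and $\sigma^2R_2$ are the Bayes risk matrices for a prior with $\E[\beta\beta^\top]=\sigma^2(\lambda K_1)^{-1}$.
If $\hb(I_n,\lambda K_2)-\hb(\Omega,\lambda K_1)=Dy$, then $R_2-R_1=D\{\Omega+X(\lambda K_1)^{-1}X^\top\}D^\top$ \citep[Proposition~2.1]{M25}.
So $\eff\ge\cos^2\theta$ gives $D\Omega D^\top\preceq(\tan^2\theta)A^{-1}$, that is,
\[
\bigl\|\Omega^{-1/2}X\{\hb(I_n,\lambda K_2)-\hb(\Omega,\lambda K_1)\}\bigr\|\le\tan\theta\,\|\Omega^{-1/2}y\|\quad\mbox{for all $y$ and $\lambda$}.
\]
The same identity shows that $\eff=1$ exactly when the estimators coincide along the path.
In that case Theorem~\ref{thm1} returns \eqref{MT}.
\end{rem}

\begin{rem}\label{remKant}
Let $K_1=K_2=K$ and $\tau=\tau(\Omega,K)$.
By Lemma~\ref{lemRSS}, the choice $G=2(\tau+\tau^{-1})^{-1}I_k$ in \eqref{minG} gives the Kantorovich bound $\eff(\Omega,K,K)\ge4/(\tau+\tau^{-1})^2$.
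Thus $\tau$ close to one forces high efficiency, uniformly in the dimension.
The next section deals with the converse.
\end{rem}

\section{Discrepancy between residual sums of squares}\label{sec:4}
For given $n>k$, let $\CL(\theta,\kappa)$ be the set of triples $(X,K,\Omega)$ with $K\in\PD(k)$ that satisfy \eqref{Kar} and
\[
\eff(\Omega,K,K)\ge\cos^2\theta,\quad \kappa(X,K)\le\kappa .
\]
With $S=X^\top X$, we may replace $(X,K)$ by $(XS^{-1/2},S^{-1/2}KS^{-1/2})$ and apply an orthogonal transformation to $y$.
Neither step changes $\eff$, $\tau$, $\kappa(X,K)$ or the eigenvalues of $\Omega$.
Since \eqref{Kar} means $Z^\top\Omega Z=Z^\top Z$, every member of $\CL(\theta,\kappa)$ can be brought to the form
\begin{equation}\label{normal}
X=\begin{pmatrix}I_k\\0\end{pmatrix},\quad
\Omega=\begin{pmatrix}\Gamma&\Xi\\ \Xi^\top&I_{n-k}\end{pmatrix},\quad
\|K\|\,\|K^{-1}\|\le\kappa .
\end{equation}
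In this form, $A=X^\top\Omega^{-1}X=(\Gamma-\Xi\Xi^\top)^{-1}$.
The following proposition supplies the upper bounds of this section.

\begin{prop}\label{propup}
Let $(X,K,\Omega)\in\CL(\theta,\kappa)$ have the form \eqref{normal}. Then
\begin{gather}
\max\{\|A\|,\|\Gamma\|\}\le\frac{1+\rho}{1-\rho}\left(\frac{2e\nu}{\alpha}\right)^\alpha,\label{up1}\\
s_j(\Gamma)\le\frac{1+\rho}{1-\rho}\,e^{3\theta}\left(\frac kj\right)^\alpha\quad(j=1,\dots,k),\label{up2}\\
\Omega\preceq(1+\rho)\diag(\Gamma,I_{n-k}),\quad
\Omega^{-1}\preceq(1+\rho)\diag\bigl(A,(1-\rho^2)^{-1}I_{n-k}\bigr).\label{up3}
\end{gather}
\end{prop}

\begin{proof}
By Theorem~\ref{thm1}, some $G$ makes both norms in \eqref{minG} at most $\rho$.
In the form \eqref{normal}, these two bounds read
\begin{equation}\label{cert}
(1-\rho^2)A+G^\top\Gamma G\preceq G+G^\top,\quad \|I-K^{1/2}GK^{-1/2}\|\le\rho .
\end{equation}
Put $U=A^{-1/2}GA^{-1/2}$.
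Since $\Gamma\succeq A^{-1}$, the first inequality gives $(1-\rho^2)I+U^\top U\preceq U+U^\top$, which says that $\|I-U\|\le\rho$.
The disc $|z-1|\le\rho$ lies in $\Sigma$, and the property of having numerical range in $\Sigma$ is preserved by congruence and by inversion.
Hence $G$ satisfies the assumptions of Lemma~\ref{lemsec} with $b=1+\rho$, and $F=G^{-1}$ satisfies them with $b=(1-\rho)^{-1}$.

Multiply the first inequality of \eqref{cert} by $F^\top$ on the left and $F$ on the right, and use $A\succeq\Gamma^{-1}$.
This gives $(1-\rho^2)F^\top\Gamma^{-1}F+\Gamma\preceq F+F^\top$, which says that $V=(1-\rho^2)\Gamma^{-1/2}F\Gamma^{-1/2}$ satisfies $\|I-V\|\le\rho$.
From $\re U\succeq(1-\rho)I$ and $\re V\succeq(1-\rho)I$ we conclude that
\[
A\preceq(1-\rho)^{-1}\re G,\quad \Gamma\preceq(1+\rho)\re F .
\]
Lemma~\ref{lemsec} (i) now gives \eqref{up1}.
The $j$th largest eigenvalue of $\re F$ is at most $s_j(F)$ \citep[Proposition~III.5.1]{B97}, so Lemma~\ref{lemsec} (ii) gives \eqref{up2}.

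Finally, $G+G^\top-G^\top\Gamma G\preceq\Gamma^{-1}$ holds for every $G$.
So \eqref{cert} gives $(1-\rho^2)A\preceq\Gamma^{-1}$, or equivalently $\Xi\Xi^\top\preceq\rho^2\Gamma$.
Thus $\Omega=D(I+E)D$, where
\[
D=\diag(\Gamma^{1/2},I_{n-k}),\quad
E=\begin{pmatrix}0&\Gamma^{-1/2}\Xi\\ \Xi^\top\Gamma^{-1/2}&0\end{pmatrix},\quad \|E\|\le\rho .
\]
This proves the first half of \eqref{up3}.
The second half follows from $(I+E)^{-1}\preceq(1+\rho)(I-E^2)^{-1}$ and
\[
D^{-1}(I-E^2)^{-1}D^{-1}=\diag\bigl(A,(I-\Xi^\top\Gamma^{-1}\Xi)^{-1}\bigr). \qedhere
\]
\end{proof}

We can now state the second main result.

\begin{thm}\label{thm2}
For all $n>k\ge1$, $\theta\in(0,\pi/2)$ and $\kappa\in[1,\infty]$, the supremum $\tau^*$ of $\tau(\Omega,K)$ over $\CL(\theta,\kappa)$ satisfies
\begin{equation}\label{main}
2^{-\alpha}\,\frac{\nu^\alpha}{\cos^2\theta}\ \le\ \tau^*\ \le\ (1+\rho)^3\left(\frac{2e}{\alpha}\right)^\alpha\frac{\nu^\alpha}{\cos^2\theta}.
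\end{equation}
The ratio of the two bounds is at most $32e$, and it tends to one as $\theta\to0$.
The lower bound remains valid if we also require $K=I_k$ and $\hb(\Omega,0)=\hb(I_n,0)$ for all $y$.
\end{thm}

\begin{proof}
Let $M$ be the right side of \eqref{up1}.
Since $M\ge(1-\rho^2)^{-1}$, Lemma~\ref{lemRSS} and \eqref{up3} give $\tau\le(1+\rho)M$, which is the upper bound.
Example~\ref{exmain} below gives the lower bound with the additional requirements.
The ratio of the bounds is $(1+\rho)^3(4e/\alpha)^\alpha$, which increases from $1$ to $32e$ as $\theta$ runs over $(0,\pi/2)$.
\end{proof}

The theorem tells us exactly how fast the efficiency must approach one for the residual sums of squares to be forced together.

\begin{cor}\label{corrate}
As $\theta\to0$, we have $\tau^*=\{1+o(1)\}\nu^{2\theta/\pi}$ uniformly in $n$, $k$ and $\kappa$.
Hence, along any sequence of parameters with $\theta\to0$, we have $\tau^*\to1$ if and only if $\theta\log\nu\to0$, and $\tau^*$ is bounded if and only if $\theta\log\nu$ is bounded.
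\end{cor}

\begin{rem}
The dependence on $\kappa$ is only logarithmic.
At a given efficiency, a large discrepancy therefore needs both many regressors and a severely ill-conditioned design.
\end{rem}

Like the exact identities, $\tau$ refers to all $y$, so a large value might be caused by a few unlikely directions.
The third main result shows when the discrepancy also affects the sampling variance.

\begin{thm}\label{thm3}
Suppose that $\varepsilon$ is normally distributed.
Let $v^*$ be the supremum of $\sigma^{-4}\Var\{RSS(I_n,\lambda K)\}$ over $(X,K,\Omega)\in\CL(\theta,\infty)$, $\lambda>0$ and $\beta$ with $\lambda\beta^\top K\beta\le\sigma^2$.
Then, up to positive factors depending only on $\theta$,
\[
v^*\asymp
\begin{cases}
n&\mbox{if}\ \cos^2\theta>1/2,\\
n+k\log k&\mbox{if}\ \cos^2\theta=1/2,\\
n+k^{4\theta/\pi}&\mbox{if}\ \cos^2\theta<1/2 .
\end{cases}
\]
On the same set, $\sigma^{-4}\Var\{RSS(\Omega,\lambda K)\}\le2n+1$.
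\end{thm}

\begin{proof}
By Lemma~\ref{lemRSS}, $RSS(I_n,\lambda K)=y^\top My$ with $M=(I+W)^{-2}\preceq I$.
Normality gives
\[
\Var(y^\top My)=2\sigma^4\|M^{1/2}\Omega M^{1/2}\|_F^2+4\sigma^2\|\Omega^{1/2}MX\beta\|^2 .
\]
On the ellipsoid, $\|MX\beta\|^2\le\sigma^2\|MWM\|\le\sigma^2/4$. Therefore
\begin{equation}\label{varup}
\sigma^{-4}\Var\{RSS(I_n,\lambda K)\}\le2\tr(\Omega^2)+\|\Omega\| .
\end{equation}
This bound holds in every normal model.
Applied to the model for $\Omega^{-1/2}y$, whose covariance matrix is $\sigma^2I_n$, it proves the last assertion.

Condition \eqref{Kar} implies $\|\Omega\|\ge1$, so the right side of \eqref{varup} is at most $3\tr(\Omega^2)$.
For $\beta=0$, the left side tends to $2\tr(\Omega^2)$ as $\lambda\to\infty$.
Thus $v^*$ has the order of the supremum of $\tr(\Omega^2)$ over $\CL(\theta,\infty)$, and
\[
\sup\tr(\Omega^2)\asymp n-k+\sum_{j=1}^k(k/j)^{2\alpha}.
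\]
Here the upper bound follows from \eqref{up2} and \eqref{up3}, and the lower bound follows from \eqref{exj} in Example~\ref{exmain} with $\ell=k$.
The sum has order $k$, $k+k\log k$ or $k^{2\alpha}$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$.
These are the three cases of the statement.
\end{proof}

\section{Examples}\label{sec:5}
The first example explains the hypotheses of Section~\ref{sec:4}.
The second proves the lower bounds used there.

\begin{exam}[one regressor]
Let $n=2$, $X=(1,0)^\top$, $K_1=K_2=1$ and $\Omega=\diag(\omega,1)$ with $\omega>0$.
Then \eqref{Kar} holds and $\tau=\max\{\omega,\omega^{-1}\}$.
By \eqref{R12},
\[
\frac{R_1}{R_2}=\frac{(1+\lambda)^2}{(\lambda+\omega)(\lambda+\omega^{-1})},
\]
whose minimum is $\eff=4\omega/(1+\omega)^2$.
In agreement with Theorem~\ref{thm1}, the minimum of $\max\{|1-\omega G|,|1-G|\}$ is $|1-\omega|/(1+\omega)$, attained at $G=2/(1+\omega)$.
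For every $\omega$, the ratio $R_1/R_2$ tends to one as $\lambda\to0$.
So high efficiency at a single penalty level puts no bound on $\tau$.
Nor can \eqref{Kar} be omitted, because $\Omega=\diag(1,\omega)$ has $\eff=1$ and the same value of $\tau$.
\end{exam}

\begin{exam}[lower bounds for Theorems~\ref{thm2} and \ref{thm3}]\label{exmain}
Let $\ell=\lfloor\nu\rfloor$, and let $N\in\MM(\ell,\ell)$ have ones just below the diagonal and zeros elsewhere.
Consider the fractional summation matrix
\[
T=(I-N)^{-\alpha}=\sum_{m=0}^{\ell-1}a_mN^m,\quad a_0=1,\quad a_m=\frac{\alpha(\alpha+1)\cdots(\alpha+m-1)}{m!},
\]
and put $\Gamma_0=(\re T)/\cos^2\theta$.
With $D=\diag(1,2,\dots,2^{\ell-1},1,\dots,1)\in\MM(k,k)$, define
\[
X=\begin{pmatrix}D\\0\end{pmatrix},\quad K=I_k,\quad \Omega=\diag(\Gamma_0,I_{n-\ell}).
\]
Then $\kappa(X,K)=4^{\ell-1}\le\kappa$, $X^\top\Omega Z=0$ and $Z^\top\Omega Z=Z^\top Z$.

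We first check that $\Omega$ is positive definite.
For $x\in\mathbb{C}^\ell$, write $\hat x(\xi)=\sum_px_pe^{\ii(p-1)\xi}$.
Since $\alpha<1$, the function $(1-z)^{-\alpha}=\sum_ma_mz^m$ belongs to the Hardy space $H^1$, and so
\begin{equation}\label{symbol}
x^*Tx=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{\ii\xi})^{-\alpha}|\hat x(\xi)|^2\,d\xi .
\end{equation}
For $0<|\xi|\le\pi$, the number $(1-e^{\ii\xi})^{-\alpha}$ lies in $\Sigma$ and has real part at least $|\xi|^{-\alpha}\cos\theta$.
Hence $\NR(T)\subset\Sigma$ and $\Gamma_0\in\PD(\ell)$.
The model is therefore well defined, \eqref{Kar} holds, and the two least squares estimators coincide.

Next we show that $\eff(\Omega,K,K)\ge\cos^2\theta$.
In the form \eqref{normal}, the penalty matrix is $D^{-2}$ and $\Gamma=A^{-1}=\diag(\Gamma_0,I_{k-\ell})$.
In that form, we use
\[
G=\diag\bigl((\cos^2\theta)\,T^{-1},\ I_{k-\ell}\bigr)
\]
in \eqref{minG}.
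Because $\NR(T)\subset\Sigma$, we can write $T=(\re T)^{1/2}(I+Y)(\re T)^{1/2}$ with $Y$ real skew-symmetric and $\|Y\|\le\tan\theta$.
The first norm in \eqref{minG} is then
\[
\|I-\Gamma^{1/2}G\Gamma^{1/2}\|=\|I-(I+Y)^{-1}\|\le\max_{|t|\le\tan\theta}\frac{|t|}{\sqrt{1+t^2}}=\rho .
\]
The second norm is $\|I-D^{-1}GD\|=\|I-(\cos^2\theta)(I-N/2)^\alpha\|$.
All Taylor coefficients of $1-(\cos^2\theta)(1-z)^\alpha$ are positive, so this norm is at most
\[
1-2^{-\alpha}\cos^2\theta=1-2^{-\alpha}(1+\rho)(1-\rho)\le\rho ,
\]
where we used $2^\alpha\le1+\alpha\le1+\sin(\pi\alpha/2)=1+\rho$.
By Theorem~\ref{thm1}, the triple belongs to $\CL(\theta,\kappa)$.

We now bound $\tau$ from below.
Let $\mathbf{1}\in\mathbb{R}^\ell$ be the vector of ones.
The sum $\mathbf{1}^\top T\mathbf{1}=\sum_{m<\ell}(\ell-m)a_m$ is the coefficient of $z^{\ell-1}$ in $(1-z)^{-\alpha-2}$.
By Bernoulli's inequality,
\begin{equation}\label{ex1}
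\frac{\mathbf{1}^\top T\mathbf{1}}{\ell}=\prod_{m=2}^{\ell}\left(1+\frac\alpha m\right)\ge\prod_{m=2}^{\ell}\left(1+\frac1m\right)^\alpha=\left(\frac{\ell+1}2\right)^\alpha .
\end{equation}
Since $\ell+1>\nu$, Lemma~\ref{lemRSS} gives $\tau(\Omega,K)\ge\|\Gamma_0\|\ge(\nu/2)^\alpha/\cos^2\theta$.
This is the lower bound in \eqref{main}.

It remains to bound the other eigenvalues of $\Gamma_0$.
Fix $j\le\ell$ and put $m=\lfloor\ell/j\rfloor\ge\ell/(2j)$.
For $c\in\mathbb{R}^j$, let $x\in\mathbb{R}^\ell$ consist of $m$ copies of $c_1$, then $m$ copies of $c_2$, and so on, followed by zeros.
For $|\xi|\le\pi/m$,
\[
|\hat x(\xi)|=\left|\frac{\sin(m\xi/2)}{\sin(\xi/2)}\right||\hat c(m\xi)|\ge\frac{2m}\pi|\hat c(m\xi)| .
\]
Take real parts in \eqref{symbol} and keep only this interval.
Since $\|x\|^2=m\|c\|^2$, we obtain $x^\top\Gamma_0x\ge(4/\pi^2)(m/\pi)^\alpha\|x\|^2$.
These vectors $x$ form a subspace of dimension $j$, so
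\begin{equation}\label{exj}
s_j(\Gamma_0)\ge\frac2{\pi^3}\left(\frac\ell j\right)^\alpha\quad(j=1,\dots,\ell).
\end{equation}
\end{exam}

\begin{rem}
In Example~\ref{exmain}, take $\ell=k$ and $\theta=(\log k)^{-1/2}$, and let $k\to\infty$.
The efficiency is at least $1-1/\log k$, so the fitted values approach each other in the sense of Remark~\ref{rempoint}, uniformly in $\lambda$.
Nevertheless $\tau\to\infty$, and the relative residual of \eqref{MT2},
\[
\|(\Omega X-X)(X^\top X)^{-1/2}\|=\|\Gamma_0-I\|,
\]
also diverges.
Eliminating $G$ from \eqref{MT} thus loses nothing at exact equality, but it destroys the stability given by Theorem~\ref{thm1}.
\end{rem}

\begin{rem}
The discrepancy in Example~\ref{exmain} is not confined to the limit $\lambda\to\infty$.
Let $j\le\ell$ and $\lambda=4^{j-1}$, and let $x\in\mathbb{R}^n$ be the indicator vector of the first $j$ coordinates.
By \eqref{RSSform}, and by \eqref{ex1} with $j$ in place of $\ell$,
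\[
\sup_{y\ne0}\frac{RSS(I_n,\lambda I_k)}{RSS(\Omega,\lambda I_k)}\ge\frac{x^\top\Omega x}{x^\top(I+W)^2x}\ge\frac1{4\cos^2\theta}\left(\frac{j+1}2\right)^\alpha .
\]
For $j=\lceil\ell/2\rceil$, this already has the order of $\tau^*$.
\end{rem}

\section{Concluding remarks}\label{sec:6}
For positive definite penalties, the two equations of \citet{MT25} determine the efficiency \eqref{eff} exactly.
The conclusions drawn from them for a common penalty hold near equality only up to the factor $\nu^{2\theta/\pi}/\cos^2\theta$, and Example~\ref{exmain} shows that this order cannot be improved.
We have not found the exact value of $\tau^*$ for fixed $\theta$, and we have not treated singular penalties.
Several independently tuned penalties would need a different proof of Theorem~\ref{thm1}, since \citet{E16} showed that decompositions like that of Lemma~\ref{lemdec} can fail for more than two terms.

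\end{document}
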